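\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tQ}{\tilde Q}
\newcommand{\tR}{\tilde R}
\newcommand{\tr}{\tilde r}
\newcommand{\tm}{\tilde m}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\pin}{p_{\rm inv}}

\title{When does maximum likelihood recover every tree?
-- mis-specified site classes and the treatment of gaps as missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighbor joining recovers every tree only if its distance correction is right up
to scale. We prove counterparts of this fact for maximum likelihood (ML), with
the model parameters estimated and with gaps in the true alignment treated as
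missing data. Sites evolve under mixtures of stationary reversible processes
with positive exchange rates, and the fitted rate matrices range over a compact
set. First, unless the fitted family can approximate each finite collection of
true site classes, ML is positively misleading on some binary tree. This applies
to every model with a bounded number of classes when the data have more; for
example, to discrete gamma rates on continuous gamma data. Second, we obtain a
dichotomy for compact families of rates-across-sites models, assuming
exponential moment bounds on substitution rates and bounded indel rates. If the
family contains the true substitution model, and the indel rate of a site is
independent of its substitution rate, then ML is consistent whenever the
topology is identifiable. If either condition is violated, however slightly,
there is a binary tree on which ML is inconsistent: a wrong tree eventually
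beats or ties the true one. Third, under the paired invariants model with
Jukes-Cantor substitutions, ML is positively misleading on a 38-taxon tree for
every such family of Jukes-Cantor models that contains the true rate
distribution.
\end{abstract}

\section{Keywords}
phylogenetics, maximum likelihood, inconsistency, mixture models, rates across
sites, long branch attraction, gaps as missing data

\section{Introduction}
Maximum likelihood (ML) is a consistent estimator of tree topology when its
model is correct and identifiable \citep{chang96b,allman08}. In practice the
model is a simplification, and one hopes that a sufficiently flexible
simplification will still give the right topology. For distance methods the
limits of this hope are known. Building on \citet{susko04}, \citet{mctavish15}
proved that, for analytic corrections, any error other than a change of scale
makes neighbor joining choose a wrong tree for some branch lengths. They also
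found that such an error arises when gaps are treated as missing data and some
sites are protected from both substitutions and indels.

Much less is known for likelihood. Inconsistency has been established, or
observed numerically, when rate variation is ignored or wrongly modelled
\citep{chang96a,gaut95,bruno99}, for mixtures of branch lengths
\citep{stefankovic07,matsen07}, and for concatenated loci \citep{roch15}. As far
as we know, these results all concern particular fitted models, mostly with a
single site class. They leave open whether some approximate model, with its
parameters estimated, might be right about the topology of every tree. As for
gaps, \citet{warnow12} gave an example of inconsistency in which no
substitutions occur, and \citet{truszkowski16} proved consistency for positive
branch lengths when the gaps do not depend on the substitution process.

Here we treat general families of fitted models. Theorem~\ref{coverThm}
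(Appendix A) shows that ML is positively misleading for any family of reversible
mixtures that misses some of the true site classes. Theorem~\ref{dichThm}
(Appendix B) shows, for rates-across-sites models under the regularity
conditions (R) below, that the usual sufficient conditions for consistency are
also necessary. Theorem~\ref{pairedThm} (Appendix C) treats the paired
invariants model of \citet{mctavish15}.

\section{Model}
Fix an alphabet of $q\ge2$ letters. Let $\mathcal Q$ be the set of reversible
rate matrices $Q$ with positive off-diagonal entries, normalised so that
$\sum_{x\ne y}\pi_xQ_{xy}=1$, where $\pi$ is the stationary distribution of $Q$.
Each residue belongs to a \emph{class} $(Q,r,\theta)$, with $Q\in\mathcal Q$ and
$r,\theta\ge0$. It undergoes substitutions with \emph{generator} $rQ$ and is
deleted at rate $\theta$. Insertions keep each class at equilibrium. The classes
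have a distribution $G$, with $\Pr(r>0)>0$, and the true alignment is known.

A \emph{pattern} $\omega$ assigns a letter or a gap to each leaf, with at least
one letter. Its \emph{weight} $W(\omega)$ is the expected number of columns
showing it, per residue of sequence. Two rules determine $W$. If a set of leaves
spans a subtree of length $d$, the columns with a residue at all of these leaves
have weight $e^{-\theta d}\,dG$. Given the class and the positions of the gaps,
the letters follow the stationary chain with generator $rQ$.

We assume that the pattern counts, suitably normalised, converge almost surely
to $W$. This holds for independent loci built from equilibrium TKF91 blocks
\citep{thorne91}, and for classes that follow Poisson indel processes
\citep{bouchard13}. Taking $\theta=0$ gives the usual models without gaps.

\subsection{Likelihood with gaps as missing data}
We mark fitted quantities with a tilde. A fitted model is a distribution of
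pairs $(\tQ,\tr)$ with $\Pr(\tr>0)>0$ and with $\tQ$ in a fixed compact set
$\K\subset\mathcal Q$. Let $\F$ be a non-empty family of such models. A
\emph{fit} on a binary tree $T$ is a member of $\F$ together with non-negative
branch lengths. It gives each pattern a probability $\tR(\omega)$, obtained by
summing over the possible letters at the gaps. Put
\[
\ell_W=\sum_\omega W(\omega)\log\tR(\omega),\qquad
L_W(T)=\sup\{\ell_W:\text{fits on }T\}.
\]
ML chooses a binary tree that maximises $L$ for the observed counts.

Suppose the data come from a binary tree $T$ with positive branch lengths. We
say that ML \emph{fails} on this tree if almost surely, for all large samples,
another binary tree has a maximised likelihood at least as large as that of $T$.
It is \emph{positively misleading} if $L_W(T)<\max_{T'}L_W(T')$. In that case
every ML tree is eventually wrong. It is \emph{consistent} if $T$ is almost
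surely the only ML tree for all large samples.

\subsection{Cases in which site classes are missing from the model}
Say that $\F$ \emph{covers} $G$ if the following holds. Given $\delta>0$ and
finitely many generators in the support of the true distribution of $rQ$, some
member of $\F$, after multiplying all its rates by a common constant, has a
generator in its support within $\delta$ of each of them. Covering says nothing
about the proportions of the classes.

Theorem~\ref{coverThm} states that if $\F$ does not cover $G$, then ML is
positively misleading on some tree. Three cases are worth recording.
\begin{itemize}
\item Every member of $\F$ has at most $K$ classes, and the data have more than
$K$ generators. Discrete gamma models, free-rate models and finite profile
mixtures are all included. Thus the discrete gamma model of \citet{yang94}, with
any fixed number of categories, is positively misleading on data from the
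continuous gamma model that it approximates.
\item Each member of $\F$ uses one matrix $\tQ$, and the variable sites do not
all share one matrix from $\K$. The fitted rate distribution may be completely
unrestricted.
\item $\F$ is the free-rate family with $K$ categories and matrices in $\K$, and
the data follow any rates-across-sites model outside that family.
\end{itemize}

The reason can be seen when there are no gaps and only one fitted class. Let two
long branches leave a vertex whose state $x$ is observed. Suppose both have
transition matrix $P$ at a given site, and both are fitted by $M=e^{s\tQ}$. Now
zip them together, so that they share a short initial segment. The expected log
likelihood of the site changes at the rate
\begin{equation}\label{square}
\sum_{y\ne x}\tQ_{xy}\Big(\sum_zP(x,z)\frac{M(y,z)}{M(x,z)}-1\Big)^2 .
\end{equation}
This is positive unless $P(x,\cdot)=M(x,\cdot)$. Whatever the direction of the
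error, the long branches attract. For mixtures, we use many long branches to
show that the same square controls the class to which ML assigns each site. The
idea that many taxa expose the class of a site was used for identifiability by
\citet{mossel13}. The algebra behind (\ref{square}) is the carr\'e du champ
identity for a Markov generator \citep{bakry14}.

\subsection{Rates across sites, and indel rates that depend on them}
A family can cover $G$ and still be wrong about the proportions of the classes.
Gaps create such an error even when the substitution model is right, because the
rate distribution may change from one gap pattern to another. We study both
errors under the following conditions.
\begin{itemize}
\item[(R)] All true classes have the same matrix $Q$. The rate $\theta$ is
bounded, and $r$ has a distribution $\nu$ with mean 1. The family $\F$ is a
weakly closed set of pairs $(\tQ,\tilde\nu)$, where $\tQ\in\K$ and $\tilde\nu$
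is a rate distribution with mean 1. For some $\alpha_0,\beta_0>0$, the
distribution $\nu$ and every $\tilde\nu$ satisfy $\E e^{\alpha_0r}\le\beta_0$.
\end{itemize}
These conditions allow GTR+$\Gamma$+I, discrete or continuous, with the
parameters in compact ranges. They also allow the family of all mean-one rate
distributions on a bounded interval.

Theorem~\ref{dichThm} states that, under (R), ML fails on some tree unless
$(Q,\nu)\in\F$ and $\theta$ is independent of $r$. It is not enough for $\theta$
and $r$ to be uncorrelated. For Jukes-Cantor substitutions on four letters,
these two conditions are exactly equivalent to consistency on all trees.

The proof compares two groups of short branches, of different lengths. One group
forms a clade of the true tree and the other does not. Dependence between
$\theta$ and $r$ makes one length attract more strongly than the other, and we
build the clade from the length that attracts less. This use of asymmetry is in
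the spirit of the twisted tree of \citet{mctavish15}.

\subsection{Paired invariants model}
In the paired invariants model a proportion $\pin\in(0,1)$ of residues have
$r=\theta=0$. The rest have $r=1/(1-\pin)$ and $\theta=\theta_0>0$, with
Jukes-Cantor substitutions. Here
\begin{equation}\label{hdef}
h:=2\Cov(\theta,r)-\frac{\Cov(\theta,r^2)}{\E r^2}
\end{equation}
equals $\pin\theta_0$. Theorem~\ref{pairedThm} states that ML is positively
misleading whenever $h>0$, for every Jukes-Cantor family that satisfies (R) and
contains the true rate distribution. Four taxa suffice if $\pin$ is fixed at its
true value. If it is estimated, or replaced by a more flexible rate model within
(R), then 38 taxa suffice.

\section*{Conclusions}
Within the reversible mixtures considered here, estimating the parameters of an
approximate model does not make ML consistent on all trees. A missing site class
leads to a strict preference for a wrong tree. Under (R), any error in the rate
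distribution, and any dependence between indel and substitution rates, leads to
failure on some tree. In the last case, enlarging the substitution model within
(R) cannot help. The likelihood has to use what the gaps say about the rate of a
site.

The results have limits. The trees that we construct have very short internal
edges, and Theorems~\ref{coverThm} and~\ref{dichThm} give no bound on the number
of taxa. They therefore do not measure how often errors occur with real data.
Also, the failure in Theorem~\ref{dichThm} may be a tie, in which a true edge is
estimated to have length zero. We obtain a strict preference for a wrong tree
under the hypotheses of Theorem~\ref{coverThm} or Theorem~\ref{pairedThm}. We do
not know whether it can always be obtained.

\section*{Appendix A}
Let $G$ be any generating distribution and $\F$ any fitted family, as defined in
the Model section. Conditions (R) are not assumed here.

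\begin{theorem}\label{coverThm}
If $\F$ does not cover $G$, there is a binary tree with strictly positive branch
lengths on which ML is positively misleading.
\end{theorem}

We need three lemmas. The first lets us use true branch lengths equal to zero,
the second makes internal vertices observable, and the third is the general form
of (\ref{square}).

We write $c,C$ for positive constants that may change from line to line. By
compactness and reversibility, for $\tQ\in\K$, $\tau\ge0$ and $x\ne y$,
\begin{equation}\label{bounds}
\begin{gathered}
c\min(1,\tau)\le e^{\tau\tQ}(x,y)\le C\min(1,\tau),\\
e^{\tau\tQ}(x,x)\ge\max(c,e^{-C\tau}),\qquad
|e^{\tau\tQ}(x,y)-\tilde\pi_y|\le Ce^{-c\tau}.
\end{gathered}
\end{equation}
The last bound also holds for $x=y$.

\begin{lemma}\label{contLem}
$L_W(T)$ is finite and continuous in $W\ge0$.
\end{lemma}

{\em Proof of Lemma~\ref{contLem}.}
The supremum may be taken over fits with positive lengths. For these, $\ell_W$
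is a finite linear function of $W$, so $L$ is finite and lower semicontinuous.
If $W_l\to W$ and $\delta>0$, then eventually $W_l\ge(1-\delta)W$. Since
$\log\tR\le0$, this gives $L_{W_l}(T)\le(1-\delta)L_W(T)$. Hence $L$ is also
upper semicontinuous.
\hfill$\Box$

\medskip
In particular, ML fails wherever it is positively misleading. Also, $W$ is
continuous in the true branch lengths. So if $L_W(T)<\max_{T'}L_W(T')$ for true
lengths some of which are zero, then ML is positively misleading once these are
made slightly positive.

An \emph{anchor} is a set of at least two leaves at true distance zero from one
another. These leaves always show the same symbol. A \emph{spoke} is a leaf with
a pendant edge of positive true length, whose other end is at true distance zero
from an anchor. In all our trees each leaf is a spoke or lies in an anchor, and
different anchors are at positive distance. Thus every gapless pattern that is
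constant on each anchor has positive weight. A fit is \emph{anchored} if it
gives length zero to every edge that lies between two leaves of the same anchor.

\begin{lemma}\label{anchorLem}
Suppose that the true tree $T$ satisfies $L_W(T)=\max_{T'}L_W(T')$. Then
$L_W(T)$ is the supremum over anchored fits, and any fit on $T$ that attains it
is anchored.
\end{lemma}

{\em Proof of Lemma~\ref{anchorLem}.}
Given a fit $\tR$ on $T$, move all the leaves of each anchor to the position of
one of them. This gives a fit $R^\circ$ on some binary tree, and
$\tR(\omega)\le R^\circ(\omega)$ whenever $W(\omega)>0$. Along a maximising
sequence we have $\sum W\log(R^\circ/\tR)\to0$, so
$\tR(\omega)/R^\circ(\omega)\to1$ for each such $\omega$. Sum over the gapless
patterns that are constant on each anchor. Their $R^\circ$-probabilities add to
1, so the fitted probability that two leaves of an anchor differ tends to zero.

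Let an edge between two such leaves have fitted length $s$. By (\ref{bounds}),
$\E\min(1,\tr s)\to0$, so contracting this edge changes $\tR$ by $o(1)$. Along
the sequence, $\tR(\omega)$ is bounded below whenever $W(\omega)>0$. Hence
$\ell_W$ also changes by $o(1)$. For a maximiser, the same argument gives
$\E\min(1,\tr s)=0$, so $s=0$.
\hfill$\Box$

\medskip
Consider an anchored fit whose remaining edges have positive lengths. Let $i,j$
be spokes attached directly to the same anchor, with fitted lengths $s_i,s_j$.
To \emph{zip} them by $\eta\in[0,1/2]$, replace the first $\eta\min(s_i,s_j)$
units of both edges by one shared edge. The result is a fit on some binary tree.

For a fitted class put $\tau_i=\tr s_i$ and $M_i=e^{\tau_i\tQ}$. For a pattern
with $x$ at the anchor and $z_i$ at spoke $i$, put
\[
u_i(y)=\frac{M_i(y,z_i)}{M_i(x,z_i)}-1,\qquad
Z_{ij}=\min(\tau_i,\tau_j)\sum_{y\ne x}\tQ_{xy}u_i(y)u_j(y).
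\]
Set $Z_{ij}=0$ if $\tr=0$ or if any of $x,z_i,z_j$ is a gap.

\begin{lemma}\label{zipLem}
The derivative of $\ell_W$ in $\eta$ at $0$ is
$\sum_\omega W(\omega)\E[Z_{ij}\mid\omega]$, where the fitted class has its
posterior distribution given $\omega$. The first two derivatives of each
$\tR(\omega)$ are bounded by $C$. Moreover, with $\tau=\min(\tau_i,\tau_j)$:
\begin{itemize}
\item[(a)] $Z_{ij}\ge-C$;
\item[(b)] $|Z_{ij}|\le C\tau$ if $z_i=z_j=x$;
\item[(c)] $|Z_{ij}|\le C\tau e^{-c\tau}$ if $\tau\ge1$.
\end{itemize}
\end{lemma}

{\em Proof of Lemma~\ref{zipLem}.}
Zipping has no effect if $z_i$ or $z_j$ is a gap. This includes every pattern of
positive weight in which $x$ is a gap. Otherwise, given the class and the state
$x$ at the anchor, the two spokes contribute the factor
$[e^{\eta\tau\tQ}(fg)](x)$, where
\[
f=e^{(\tau_i-\eta\tau)\tQ}(\cdot,z_i),\qquad
g=e^{(\tau_j-\eta\tau)\tQ}(\cdot,z_j).
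\]
Its derivative is $\tau[e^{\eta\tau\tQ}\Gamma(f,g)](x)$, where
\[
\Gamma(f,g)(x)=[\tQ(fg)-f\tQ g-g\tQ f](x)
=\sum_{y\ne x}\tQ_{xy}(f(y)-f(x))(g(y)-g(x)).
\]
Both $f$ and $g$ are within $Ce^{-c\tau}$ of constants. The first two
derivatives of the factor are therefore bounded by $C(\tau+\tau^2)e^{-c\tau}$,
and we may differentiate under the mixture. Dividing by $f(x)g(x)$ at $\eta=0$
gives the stated formula.

Parts (b) and (c) follow from (\ref{bounds}). For (a) we may assume $\tau\le1$.
Then $-1\le u_i,u_j\le C/\tau$, so $u_iu_j\ge-C/\tau$.
\hfill$\Box$

\bigskip
{\em Proof of Theorem~\ref{coverThm}.}
Suppose that ML is never positively misleading. We show that $\F$ covers $G$.

{\em Step 1: the tree.}
Fix a small $t>0$. Form a binary subtree from $n$ cherries, each consisting of a
spoke of length $t$ and a leaf of an anchor, with all other edges of length
zero. (For $n=2$ this is the limiting form of the tree of
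\citealp{felsenstein78}.) Take $q$ such subtrees, each with its own anchor. Link
them in a chain by edges of length 1, attached to edges that lie between anchor
leaves. Call the result $T$. By Lemma~\ref{contLem},
$L_W(T)=\max_{T'}L_W(T')$.

We claim that
\begin{equation}\label{cheap}
-L_W(T)\le C+n\xi(t),\qquad\text{with }0<\xi(t)\to0\text{ as }t\to0,
\end{equation}
where $C$ and $\xi$ do not depend on $n$. Let $p$ be the probability that the
substitution process changes a letter over time $t$, so $p\to0$ as $t\to0$. Use
a fixed member of $\F$, with links of length 1 and spokes of length $p$. If a
column is present at some anchor and $k$ spokes show letters different from
their anchors, then (\ref{bounds}) gives $-\log\tR\le C(1+np+k\log(2/p))$. These
columns have total weight at most $q$, and the weighted sum of $k$ is at most
$qnp$. Every other column was inserted on a spoke and has a single letter. Those
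columns have weight at most $qn\E[1-e^{-\theta t}]$, and $-\log\tR\le C$ for
them. This proves (\ref{cheap}).

Take a maximising sequence of anchored fits, using Lemma~\ref{anchorLem}. Their
spokes and links have positive lengths, because $\ell_W$ is finite. By
Lemma~\ref{zipLem}, the second derivative of $\ell_W$ under zipping is bounded
along the sequence, on a fixed interval of small $\eta$. No zipped fit exceeds
$L_W(T)$, so each first derivative has upper limit at most zero. For each $n$ we
can thus choose an anchored fit with $\ell_W\ge L_W(T)-1$ and all zipping
derivatives at most $1/n$.

{\em Step 2: choosing spokes.}
Draw a true class and a column from the columns that are present at some anchor,
with probability proportional to weight. Their total weight is at least 1. Then
draw a fitted class $(\tQ,\tr)$ from its posterior given the pattern. Let $x_b$
be the symbol at anchor $b$. The distribution of $(Q,r,\theta,x_1,\dots,x_q)$
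does not depend on $n$ or $t$. Given these variables, the symbols at the spokes
of a present anchor $b$ are independent. Each is the letter $z$ with probability
$e^{-\theta t}P(x_b,z)$, where $P=e^{rtQ}$, and is otherwise a gap.

For a spoke $i$ of anchor $b$, put $Y_i=-\log M_i(x_b,z_i)$, with $Y_i=0$ if
$z_i$ is a gap. The posterior mean of the log probability of a pattern, given
the class, is at least $\log\tR(\omega)$. Indeed, the difference is the
Kullback-Leibler divergence of the posterior from the prior. Hence
$\sum_i\E Y_i\le-\ell_W\le2n\xi(t)$ for large $n$. At each anchor, at least
$n/2$ spokes therefore have $\E Y_i\le4\xi(t)$.

Put $\psi(\tau)=\tau/(1+\tau)$. Among these spokes, the pigeonhole principle
gives a set $J_b$, with $|J_b|\to\infty$, on which $\E\psi(\tr s_i)$ varies by
at most $n^{-1/2}$. Let $s_b^-$ and $s_b^+$ be the least and greatest fitted
lengths in $J_b$. Then
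\begin{equation}\label{squeeze}
\E|\psi(\tr s_b^+)-\psi(\tr s_b^-)|\le n^{-1/2}.
\end{equation}
Let $\bar Y_b$ be the average of $Y_i$ over $J_b$, and $\bar Z_b$ the average of
$Z_{ij}$ over distinct $i,j\in J_b$. We have $\E\bar Y_b\le4\xi(t)$,
$\E\bar Z_b\le1/n$ and $\bar Z_b\ge-C$.

{\em Step 3: the limit $n\to\infty$.}
Consider the true class, the $x_b$, the matrix $\tQ$, the variables
$\tr s_b^\pm\in[0,\infty]$, and the empirical distributions of the symbols in
each $J_b$. Their joint distribution is tight. Pass to a subsequence along which
it converges, and along which each ratio $s_b^-/s_1^-$ converges in
$[0,\infty]$. By Skorokhod's theorem we may take the convergence to be almost
sure. We keep the same names for the limits. By (\ref{squeeze}), $\tr s_b^-$ and
$\tr s_b^+$ have a common limit $\tau_b$. By the law of large numbers, the
empirical distributions converge to the conditional distributions in Step 2.

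Suppose $x=x_b$ is a letter. There are three cases.
\begin{itemize}
\item If $0<\tau_b<\infty$, then $\bar Z_b$ converges to $\tau_be^{-2\theta t}$
times the expression (\ref{square}), with $M=e^{\tau_b\tQ}$.
\item If $\tau_b=\infty$, then $\bar Z_b\to0$ by Lemma~\ref{zipLem}(c), and
$\liminf\bar Y_b\ge ce^{-\theta t}$.
\item If $\tau_b=0$ and $r>0$, then $\bar Y_b\to\infty$. By Fatou's lemma this
has probability zero. If $\tau_b=0$ and $r=0$, the proportion of changed spokes
tends to zero, so $\liminf\bar Z_b\ge0$ by Lemma~\ref{zipLem}(a,b).
\end{itemize}
If $x_b$ is a gap then $\bar Z_b=0$. So $\liminf\bar Z_b\ge0$ almost surely,
while Fatou's lemma gives $\E\liminf\bar Z_b\le0$. Hence (\ref{square}) vanishes
almost surely in the first case. The vector $v(z)=P(x,z)/M(x,z)$ then satisfies
$(Mv)(y)=1$ for all $y\ne x$, and trivially for $y=x$. Since $M$ is stochastic
and invertible, $v\equiv1$. That is,
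\begin{equation}\label{rows}
e^{rtQ}(x_b,\cdot)=e^{\tau_b\tQ}(x_b,\cdot)
\quad\text{if $x_b$ is a letter and }0<\tau_b<\infty.
\end{equation}
Fatou's lemma, applied to $\bar Y_b$ in the second case, gives
\begin{equation}\label{sat}
\Pr(x_b\text{ is a letter},\ \tau_b=\infty)\le\Pr(\theta>1/t)+C\xi(t).
\end{equation}
The right side tends to zero with $t$.

{\em Step 4: covering.}
Fix generators $U_1,\dots,U_k$ in the true support, and $\delta>0$. Let
$\Omega_0$ be the event that $r>0$ and all anchors show the same letter. For
$1\le i\le k$, let $\Omega_i$ be the event that $\|rQ-U_i\|<\delta$, that all
anchors show letters, and that either $r=0$ or these $q$ letters are distinct.
These events have positive probabilities that do not depend on $t$. By
(\ref{sat}) we can choose $t$ so that each still has positive probability when
we also require all the $\tau_b$ to be finite. We impose this requirement from
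now on.

On $\Omega_0$, (\ref{rows}) shows that $e^{\tau_b\tQ}(x_1,x_1)$ is the same for
all $b$. A diagonal entry of a reversible transition matrix is strictly
decreasing in time, so the $\tau_b$ are equal and positive. The non-random
ratios $s_b^-/s_1^-$ must therefore tend to 1. Hence $\tau_1=\dots=\tau_q$
almost surely.

On $\Omega_i$ with $r>0$, every row is tested by (\ref{rows}), so
$e^{rtQ}=e^{\tau_1\tQ}$. Both generators are diagonalisable with real
eigenvalues, so $rtQ=\tau_1\tQ$. On $\Omega_i$ with $r=0$, (\ref{rows}) rules
out $\tau_1>0$, and the same equation holds. For a large $n$ in our subsequence,
the rescaled generator $(s_1^-/t)\tr\tQ$ thus lies within $\delta$ of $U_i$ with
positive probability, for every $i$. The posterior is absolutely continuous with
respect to the fitted model. So this model, rescaled by $s_1^-/t$, has a
generator in its support within $\delta$ of each $U_i$.
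\hfill$\Box$

\section*{Appendix B}
Assume (R). Then $\F$ is compact. The moments $\tm_k=\E\tr^k$ are bounded and
continuous on $\F$, and they determine $\tilde\nu$. There are constants with
$\Pr(1/2\le\tr\le C)\ge c$ throughout $\F$. Write $m_k=\E r^k$.

\begin{theorem}\label{dichThm}
Under (R), exactly one of the following holds.
\begin{itemize}
\item $(Q,\nu)\in\F$, and $\theta$ is independent of $r$. In this case ML is
never positively misleading. It is consistent on every binary tree whose
distribution of gapless patterns is not a limit of fits on another topology. If
$q=4$ and $\K$ contains only the Jukes-Cantor matrix, it is consistent on every
binary tree with positive branch lengths.
\item $(Q,\nu)\notin\F$, or $\theta$ is not independent of $r$. In this case
there is a binary tree with strictly positive branch lengths on which ML fails.
\end{itemize}
\end{theorem}

The proof uses three lemmas about trees with short spokes. The first locates the
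best fit, the second turns consistency into equations for its derivatives, and
the third expands those derivatives.

The trees have one anchor and $n$ spokes of lengths $\eps a_1,\dots,\eps a_n$.
All other edges have length zero. At least two spokes are \emph{loose}, meaning
that each forms a cherry with a leaf of the anchor. The other spokes, if there
are any, are \emph{joined}. They form a caterpillar clade with nested subclades
$A_2\subset\dots\subset A_N$, where $|A_k|=k$. This clade is attached to an edge
between anchor leaves.

Root the tree at the anchor. An anchored fit has a length $s_A$ for each spoke
$A=\{i\}$ and each clade $A=A_k$. For a set $A$ of two or more loose spokes, we
may also insert an edge of length $s_A=0$ above $A$. In all these cases write
\[
s_A=\eps^{|A|}\sigma_A,\qquad S_A=\partial\ell_W/\partial s_A ,
\]
with a right derivative at zero.

In the three lemmas we fix $j\ge1$ and assume:
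\begin{itemize}
\item[(H$_j$)] $\F$ contains a pair $(Q,\nu')$, with $\nu'=\nu$ if $j\ge2$, and
$\E[\theta^i\mid r]$ is almost surely constant for each $i<j$.
\end{itemize}
Estimates refer to $\eps\to0$. Constants may depend on the models, $j$, $n$ and
the $a_i$.

Columns inserted on a spoke contribute a non-negative multiple of
$\sum_x\pi_x\log\tilde\pi_x$ to $\ell_W$. This does not involve the fitted
lengths, and it is largest when $\tQ=Q$. Any other pattern $\omega$ of positive
weight has a letter $x$ at the anchor, a set $D$ of spokes with gaps, and a
number $|\omega|$ of spokes with letters other than $x$. Let $R(\omega)$ be its
probability under $(Q,\nu)$ and the true lengths, with the gaps summed out.
Write $R=\pi_xR_x$ and $\tR=\tilde\pi_x\tR_x$. Put
\[
p_D(u)=\prod_{i\in D}(1-e^{-a_iu})\prod_{i\notin D}e^{-a_iu},\qquad
P(D)=\E p_D(\eps\theta),\qquad
\kappa_k=\frac{\Cov(\theta^j,r^k)}{m_k},
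\]
and let $\gamma_D$ be the coefficient of $u^j$ in $p_D$. Note that $\kappa_0=0$
and $P(D)=\mathbf 1_{D=\emptyset}+O(\eps)$.

Given $r$, the probability of $\omega$ has a leading term proportional to
$(\eps r)^{|\omega|}$. Expand $p_D(\eps\theta)$ to order $j$. By (H$_j$), the
lower powers of $\theta$ are uncorrelated with this conditional probability.
Since $\theta$ is bounded, we get
\begin{equation}\label{Wexp}
W(\omega)=R(\omega)\big(P(D)+\eps^j\gamma_D\kappa_{|\omega|}+O(\eps^{j+1})\big).
\end{equation}

\begin{lemma}\label{hellLem}
For small $\eps$, every fit on $T$ with $\ell_W\ge L_W(T)-\eps$ has all lengths
less than 1. In particular, $L_W(T)$ is attained. For an anchored maximiser, all
lengths are $O(\eps)$, we have $\sigma_i\to a_i$, and
\begin{equation}\label{single}
\tR(\omega)/R(\omega)=1+O(\eps^{j-1/2})
\quad\text{for gapless $\omega$ with }|\omega|\le1.
\end{equation}
\end{lemma}

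{\em Proof of Lemma~\ref{hellLem}.}
Let $R'$ be the fit with parameters $(Q,\nu')$ and the true lengths. Its log
likelihood is $\sum_x\pi_x\log\pi_x+o(1)$. For any fit, let $p_0$ be the total
probability of the constant gapless patterns. Keeping only these patterns gives
$\ell_W\le(1-C\eps)(\sum_x\pi_x\log\pi_x+\log p_0)$. So $p_0\to1$ for the fits
in question. By (\ref{bounds}), an edge of length $s$ forces
$1-p_0\ge c\min(1,s)$. This proves the first claim.

If $j\ge2$ then $R'=R$. If $j=1$, the ratio $R'/R$ is $1+O(\eps)$ when
$|\omega|\le1$. It is bounded above and below on the other patterns, which have
probability $O(\eps^2)$. In both cases (\ref{Wexp}) gives
\[
W(\omega)=R'(\omega)(P(D)+\zeta(\omega)),\qquad
\sum_\omega R'(\omega)\zeta(\omega)^2=O(\eps^{2j}).
\]
We now use the standard Hellinger bound for a likelihood maximiser. Let
$H_D^2=\sum(\sqrt{\tR}-\sqrt{R'})^2$, summed over the patterns with gap set $D$.
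Taking marginals reduces this distance, so $H_D\le H_\emptyset$. The inequality
$\log v\le2(\sqrt v-1)$ and the Cauchy-Schwarz inequality give
\[
0\le\sum_\omega W\log(\tR/R')
\le\sum_D\big(-P(D)H_D^2+C\eps^jH_D\big).
\]
Here we have omitted the inserted columns, which can only favour $R'$. Hence
$H_\emptyset=O(\eps^j)$. This implies (\ref{single}), since those patterns have
$R'\ge c\eps$. It also implies $1-p_0=O(\eps)$, so all lengths are $O(\eps)$.
The fitted probability that spoke $i$ alone differs from the anchor is then
$s_i+O(\eps^2)$. So (\ref{single}) gives $\sigma_i\to a_i$.
\hfill$\Box$

\medskip
Let $\omega(D,A,x,y)$ be the pattern with gap set $D$, with $y$ on
$A\setminus D$, and with $x$ elsewhere. When all fitted lengths are $O(\eps)$,
\begin{equation}\label{deriv}
\frac{\partial\tR_x(\omega)}{\partial s_A}
=\sum_{y\ne x}\tQ_{xy}\big(\mathbf 1_{\omega=\omega(D,A,x,y)}
-\mathbf 1_{|\omega|=0}\big)+O(\eps).
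\end{equation}
Indeed, the sum is the value of the derivative when all lengths are zero, and
the second derivatives are bounded by $C\tm_2$.

\begin{lemma}\label{statLem}
Suppose that ML fails on no tree. For small $\eps$ there is an anchored
maximiser with $S_A=0$ for every spoke and every clade $A_k$, and with
$S_A\le0$ for every set $A$ of loose spokes. It satisfies $\sigma_A=O(1)$ for
all $A$.
\end{lemma}

{\em Proof of Lemma~\ref{statLem}.}
Fix $\eps$, and replace the true lengths that are zero by $1/l$. Since ML does
not fail on this tree, there are weight vectors arbitrarily close to its own for
which $T$ is the only ML tree. Thus we can find $W_l\to W$ with this property.
By Lemma~\ref{contLem}, $L_W(T)=\max_{T'}L_W(T')$.

We have $W_l\ge(1-o(1))W$, so fits that nearly maximise $\ell_{W_l}$ also nearly
maximise $\ell_W$. By Lemma~\ref{hellLem} their lengths are less than 1. So
$\ell_{W_l}$ has a maximiser $\tR_l$ on $T$ for large $l$, and a subsequence
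converges to a maximiser $\tR$ of $\ell_W$. This fit is anchored, by
Lemma~\ref{anchorLem}. Its spokes have positive length, so $S_i=0$. No topology
does better, so $S_A\le0$ for loose sets.

Every internal edge of $\tR_l$ has positive length, since otherwise another
topology would tie with $T$. Hence, for each clade $A$,
\[
\sum_\omega W_l(\omega)\,\partial_{s_A}\tR_l(\omega)/\tR_l(\omega)=0.
\]
The terms with $W(\omega)>0$ converge to those of $S_A$. To conclude that
$S_A=0$, it suffices to bound the other ratios uniformly in $l$.

Condition on the fitted rate being $\rho$. Let $I_\rho$ be the probability of
the part of $\omega$ outside the joined clade, and let $d$ be the number of
edges. By (\ref{bounds}), $I_\rho\le C(1+\rho)^dI_1$, and $I_\rho\ge cI_1$ if
$\rho\ge1/2$. Given the state where the clade is attached, the probability of
the part inside it has derivative at most $C\rho$ in absolute value. For
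$\rho\ge1/2$ this probability is at least a positive constant, because the spoke
lengths converge to positive limits. Averaging over $\rho$ gives
$|\partial_{s_A}\tR_l(\omega)|\le CI_1$ and $\tR_l(\omega)\ge cI_1$, with
constants that do not depend on $l$. So $S_A=0$.

Finally let $\eps\to0$. We have $\tR_x(\omega)\ge c\eps^{|\omega|}$ and
$W(\omega)\le C\eps^{|\omega|+|D|}$. So $W/\tR_x$ is bounded, and is $O(\eps)$
when $D\ne\emptyset$. It equals $\pi_x+O(\eps)$ at the constant gapless pattern.
At $\omega(\emptyset,A,x,y)$ it is at most $C/\sigma_A$, because
$\tR_x\ge cs_A$ there. By (\ref{deriv}), $0=S_A\le C/\sigma_A-c+O(\eps)$. Thus
$\sigma_A=O(1)$.
\hfill$\Box$

\medskip
For $k\ge0$, let $\Delta_k$ be the largest of $\|\tQ-Q\|$, the $|\sigma_i-a_i|$,
the $|\tm_l-m_l|$ with $l\le k$, and the $\sigma_A$ with $2\le|A|\le k$. Define
\begin{gather*}
E_k=\sum_{i=1}^j\eps^i\Delta_{k+i}+\eps^{j+1},\qquad
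g_A=\sum_D\gamma_D\kappa_{|A\setminus D|},\qquad
\varphi(\omega)=\frac{W(\omega)}{\pi_x\tR_x(\omega)}-P(D),\\
\mu=\sum_{x\ne y}\pi_x\tQ_{xy},\qquad
V_k=\frac{m_k}{\tm_k}\sum_{x\ne y}\pi_x\frac{Q_{xy}^k}{\tQ_{xy}^{\,k-1}}.
\end{gather*}
Note that $\mu=1+O(\|\tQ-Q\|)$ and $V_k=(m_k/\tm_k)(1+O(\|\tQ-Q\|))$.

\begin{lemma}\label{scoreLem}
Consider anchored fits with all $\sigma_A$ bounded and all $\sigma_i$ bounded
away from zero. Let $\lambda_\omega$ be the ratio of the leading coefficients in
$\eps$ of $R_x(\omega)$ and $\tR_x(\omega)$, with the $\sigma_A$ and the model
held fixed. Then $\lambda_\omega=1+O(\Delta_{|\omega|})$, and
\begin{align}
R_x(\omega)/\tR_x(\omega)&=\lambda_\omega+O(E_{|\omega|}),\label{ratio}\\
\varphi(\omega)&=\mathbf 1_{D=\emptyset}(\lambda_\omega-1)
+\eps^j\gamma_D\kappa_{|\omega|}+O(E_{|\omega|}).\label{phi}
\end{align}
Suppose also that $S_i=0$ for every spoke. Then
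\begin{equation}\label{spoke}
a_i/\sigma_i=\mu-\eps^jg_i+O(E_1),
\end{equation}
and for a clade or loose set $A$ of size $k\ge2$,
\begin{equation}\label{score}
S_A\le V_k\mu^k-\mu+\eps^j\Big(g_A-\sum_{i\in A}g_i\Big)-c\sigma_A+O(E_k).
\end{equation}
For a loose set, $\sigma_A=0$ and (\ref{score}) holds with equality.
\end{lemma}

{\em Proof of Lemma~\ref{scoreLem}.}
Expand the transition matrix of each edge by Taylor's theorem. The remainders
are controlled by the bounded moments of $\tr$. A term that uses the power
$\tQ^{d_A}$ on the edge above $A$ carries the factor
\[
\eps^{\sum d_A|A|}\ \tm_{\sum d_A}\prod_A\sigma_A^{d_A}.
\]
It vanishes unless each changed spoke lies below an edge with $d_A>0$. So the
expansion of $\tR_x(\omega)$ starts at $\eps^{|\omega|}$. The coefficient of
$\eps^{|\omega|+i}$ is a polynomial in the parameters measured by
$\Delta_{|\omega|+i}$, and at the true parameters it is the corresponding
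coefficient of $R_x(\omega)$. The leading coefficient is a sum of non-negative
terms. One of them places all the changes on spokes, and this term is bounded
away from zero. The estimate for $\lambda_\omega$ and (\ref{ratio}) follow.
Combining them with (\ref{Wexp}) gives (\ref{phi}).

For fixed $D$ and $x$, the probabilities $\tR_x(\omega)$ sum to 1. Hence
\[
S_A=\sum_\omega\pi_x\,\varphi(\omega)\,\partial\tR_x(\omega)/\partial s_A .
\]
Let $k=|A|$, and apply (\ref{deriv}). For $|\omega|\le k$, its error term
contributes $O(E_k)$, by (\ref{phi}). If $|\omega|=k+i$ with $i\ge1$, then at
least $i$ changed spokes lie outside $A$, so the derivative is $O(\eps^i)$.
These patterns contribute
$O(\eps^i(\Delta_{k+i}+\eps^j+E_{k+i}))=O(E_k)$. Since $\lambda_\omega=1$ when
$|\omega|=0$, we are left with
\begin{equation}\label{raw}
S_A=\sum_{x\ne y}\pi_x\tQ_{xy}\lambda_{\omega(\emptyset,A,x,y)}
-\mu+\eps^jg_A+O(E_k).
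\end{equation}
Here
\[
\lambda_{\omega(\emptyset,A,x,y)}
=\frac{m_kQ_{xy}^k\prod_{i\in A}a_i}
{\tm_k\tQ_{xy}^k\prod_{i\in A}\sigma_i+\rho_{xy}},
\]
where $\rho_{xy}$ collects the leading terms that use the edge above a clade.
For a single spoke or a loose set, $\rho_{xy}=0$. For a clade,
$\rho_{xy}\ge\sigma_A\tQ_{xy}$.

Taking $k=1$ in (\ref{raw}) gives (\ref{spoke}). In general the sum in
(\ref{raw}) is at most $V_k\prod_{i\in A}(a_i/\sigma_i)-c\sigma_A$, with
equality for loose sets. Substituting (\ref{spoke}), and using
$V_k\mu^{k-1}=1+O(\Delta_k)$, gives (\ref{score}).
\hfill$\Box$

\bigskip
{\em Proof of Theorem~\ref{dichThm}.}
The first case is the familiar argument for consistency
\citep[cf.][]{truszkowski16}. Independence makes $W(\omega)$ the product of the
weight of its gap pattern and the true probability of its letters. By Gibbs'
inequality the true parameters maximise $\ell_W$. Another topology can attain
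the same supremum only if its fits approach the true distribution of gapless
patterns. If none does, Lemma~\ref{contLem} gives consistency.

For Jukes-Cantor matrices on four letters, a linear invariant of \citet{lake87}
excludes this possibility. Put $v=\mathbf 1_{\rm A}-\mathbf 1_{\rm G}$ and
$w=\mathbf 1_{\rm C}-\mathbf 1_{\rm T}$. These are eigenfunctions with $vw=0$.
So $\E[v(X_1)v(X_2)w(X_3)w(X_4)]$ is zero for every fit on $13|24$ or $14|23$.
It is positive on $12|34$ with positive lengths. Any two binary trees differ on
some quartet.

For the second case, suppose that ML fails on no tree. We show that
$(Q,\nu)\in\F$ and that $\theta$ and $r$ are independent. By
Theorem~\ref{coverThm}, $\F$ covers $G$. By compactness it contains a pair
$(Q,\nu')$, so (H$_1$) holds.

Assume (H$_j$). Take $N$ loose spokes of length $\eps a$ and $N$ joined spokes
of length $\eps b$, and use the fit from Lemma~\ref{statLem}. Suppose that $A$
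consists of $k$ spokes of length $\eps a$. Then
$\sum_Dp_D(u)\kappa_{|A\setminus D|}$ is the expected value of $\kappa$ at time
$au$, for a pure death process that starts at $k$. Its generator is
$(\mathcal Lf)_k=k(f_{k-1}-f_k)$. Therefore
\[
g_A=\frac{a^j}{j!}(\mathcal L^j\kappa)_k,\qquad
g_A-\sum_{i\in A}g_i=a^jb_k,\qquad
b_k:=\frac{(\mathcal L^j\kappa)_k-k(\mathcal L^j\kappa)_1}{j!}.
\]
For $2\le k\le N$, apply (\ref{score}) to a loose set of size $k$ and to the
clade $A_k$. This gives
\begin{align}
V_k\mu^k-\mu+\eps^ja^jb_k&\le O(E_k),\label{loose}\\
V_k\mu^k-\mu+\eps^jb^jb_k&\ge c\sigma_{A_k}-O(E_k).\label{clade}
\end{align}
It follows that $\sigma_{A_k}$ and $V_k\mu^k-\mu$ are both $O(\eps^j+E_k)$.
Hence $\tm_k-m_k=O(\|\tQ-Q\|+\eps^j+E_k)$.

Next, divide (\ref{single}) for a pattern with one change by (\ref{single}) for
the constant pattern, and use (\ref{ratio}). We obtain
$\sigma_i\tQ=a_iQ+O(\eps^{j-1/2}+E_1)$. Both matrices are normalised, so
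$\|\tQ-Q\|$ and $\sigma_i-a_i$ satisfy the same bound. Altogether,
\begin{equation}\label{boot}
\Delta_k=O(\eps^{j-1/2}+\eps\Delta_{k+j})\qquad(k\le N).
\end{equation}
Each $\Delta_k$ is $O(1)$ to begin with.

For $j=1$, (\ref{boot}) gives $\Delta_N\to0$. By compactness, $\F$ contains a
pair with matrix $Q$ whose first $N$ moments are those of $\nu$. Letting
$N\to\infty$ shows that $(Q,\nu)\in\F$.

For general $j$, fix $k\ge2$ and take $N=k+j^2$. Applying (\ref{boot}) $j$ times
gives $\Delta_{k+j}=O(\eps^{j-1/2})$, so $E_k=o(\eps^j)$. Subtracting
(\ref{clade}) from (\ref{loose}) now yields $(a^j-b^j)b_k\le0$. We may take
$(a,b)=(1,2)$ or $(2,1)$, so $b_k=0$.

Put $f_k=\kappa_k-k\kappa_1$, so that $f_0=f_1=0$. The operator $\mathcal L$
maps the sequence $(k)$ to $(-k)$, and
$(\mathcal L^j\kappa)_1=(-1)^j\kappa_1$. Hence
$(\mathcal L^jf)_k=j!\,b_k=0$ for all $k\ge2$. As $\mathcal L^j$ is triangular
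with diagonal entries $(-k)^j$, induction gives $f=0$. Thus
$\kappa_k=k\kappa_1$. But $|\kappa_k|\le\sup\theta^j$ for all $k$, so $\kappa=0$.

The finite measures $\E[\theta^j;r\in\cdot\,]$ and $\E[\theta^j]\,\nu$ therefore
have the same moments. They have finite exponential moments, so they are equal.
This proves (H$_{j+1}$). By induction, $\E[\theta^j\mid r]$ is constant for
every $j$. Since $\theta$ is bounded, it is independent of $r$.
\hfill$\Box$

\section*{Appendix C}
Recall the quantity $h$ from (\ref{hdef}). In the notation of Appendix B with
$j=1$, it equals $2\kappa_1-\kappa_2$.

\begin{theorem}\label{pairedThm}
Assume (R). Suppose that $Q$ and all fitted matrices are the Jukes-Cantor
matrix, that $(Q,\nu)\in\F$, and that $h>0$. Then ML is positively misleading on
a binary tree with 38 leaves and strictly positive branch lengths. If
$\F=\{(Q,\nu)\}$, it is positively misleading on such a tree with four leaves.
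\end{theorem}

{\em Proof of Theorem~\ref{pairedThm}.}
Use a tree from Appendix B with $n$ spokes, all loose, and $2n$ leaves. By
Lemma~\ref{contLem}, it suffices to derive a contradiction from
$L_W(T)=\max_{T'}L_W(T')$ along a sequence $\eps\to0$.
Lemmas~\ref{anchorLem} and~\ref{hellLem} give an anchored maximiser $\tR$ with
$\sigma_i\to a_i$, $S_i=0$ and $S_{\{1,2\}}\le0$. Apply Lemma~\ref{scoreLem}
with $j=1$. Here $\mu=1$, $g_i=-a_i\kappa_1$ and
$g_{\{1,2\}}=(a_1+a_2)(\kappa_1-\kappa_2)$. So $\sigma_i=a_i+O(\eps)$, and
\begin{equation}\label{pair}
0\ge S_{\{1,2\}}=m_2/\tm_2-1+\eps h(a_1+a_2)+O(\eps\Delta_3+\eps^2).
\end{equation}
If $\F=\{(Q,\nu)\}$, then $\tm_2=m_2$ and $\Delta_3=O(\eps)$. Thus (\ref{pair})
is already impossible for $n=2$.

In general take $n=19$, with $a_1=a_2=3$ and all other $a_i=1$. We show that the
likelihood does not allow $\tm_2$ to be as large as (\ref{pair}) requires. For a
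set $B$ of spokes, let $f_B$ be the fitted probability that all of them differ
from the anchor. Then $f_B=\E\prod_{i\in B}\beta(\tr s_i)$, where $\beta(\tau)$
is the Jukes-Cantor probability of a difference. It satisfies
$\beta(\tau)=\tau-\beta_2\tau^2+O(\tau^3)$ for a constant $\beta_2$.

Let $R'$ be the anchored fit with rate distribution $\nu$, and with spoke
lengths $s_i'$ chosen so that $f'_i=f_i$. Then
$s_i'/s_i=1+O(\eps|\tm_2-m_2|+\eps^2)$. Let $U_x$ be the uniform distribution on
the letters other than $x$, and let $\mathbf 1_x$ be the point mass at $x$.
Expanding the product over spokes gives
\[
\tR_x-R'_x=\sum_{|B|\ge2}(f_B-f_B')\Psi_{B,x},\qquad
\Psi_{B,x}=\bigotimes_{i\in B}(U_x-\mathbf 1_x)\otimes
\bigotimes_{i\notin B}\mathbf 1_x .
\]
Put $\delta=\tR/R'-1$, and let $\varphi'$ be the function $\varphi$ for the fit
$R'$. We use $\log(1+\delta)\le\delta$ on the patterns with gaps. Since $\tR$ is
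a maximiser,
\begin{equation}\label{compare}
0\le\sum_{|B|\ge2}(f_B-f_B')\,\Theta_B
-\sum_{\omega\ \mathrm{gapless}}W(\omega)\big(\delta-\log(1+\delta)\big),
\end{equation}
where $\Theta_B=\sum_\omega\pi_x\varphi'(\omega)\Psi_{B,x}(\omega)$, with the
gaps summed out of $\Psi_{B,x}$.

For $R'$, each $\Delta_k$ is $O(\eps)$. So (\ref{phi}) gives
$\Theta_B=O(\eps)$. For $B=\{i,k\}$, only gap sets that avoid $i$ and $k$
contribute, and their coefficients $\gamma_D$ sum to $-(a_i+a_k)$. The terms in
$\lambda$ combine to $(a_i/\sigma_i'-1)(a_k/\sigma_k'-1)=O(\eps^2)$. Hence
\[
\Theta_{\{i,k\}}=\eps h(a_i+a_k)+O(\eps^2).
\]

Let $\chi^2=\sum R'\delta^2$, summed over gapless patterns. Both $\tR(\omega)$
and $R'(\omega)$ are of order $\eps^{|\omega|}$, so the last sum in
(\ref{compare}) is at least $c\chi^2$. By the Cauchy-Schwarz inequality,
$|f_B-f_B'|\le C\chi\eps^{|B|/2}$. Thus (\ref{compare}) gives
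$c\chi^2\le C\eps^2\chi$, and $\chi=O(\eps^2)$.

We have $f_B/f_B'=\tm_{|B|}/m_{|B|}+O(\eps)$. It follows that
$d:=\tm_2/m_2-1=O(\eps)$, and that $\Delta_3=O(\eps^{1/2})$. Expanding $\beta$
to second order now gives $f_B/f_B'=1+d+o(\eps)$ for $|B|=2$. Also
$f_B-f_B'=O(\eps^{7/2})$ for $|B|\ge3$. By inclusion-exclusion,
$\delta=d+o(\eps)$ on every gapless pattern with exactly two changes. Keeping
only these patterns in the last sum of (\ref{compare}), we obtain
\begin{equation}\label{final}
0\le m_2\eps^2\,d\sum_{i<k}a_ia_k\Big(\eps h(a_i+a_k)-\frac d2\Big)+o(\eps^4).
\end{equation}

On the other hand, (\ref{pair}) gives $d\ge6\eps h-o(\eps)$. The sum in
(\ref{final}) is therefore at most
\[
\eps h\sum_{i<k}a_ia_k(a_i+a_k-3)+o(\eps)
=\eps h\,(27+102-136)+o(\eps)=-7\eps h+o(\eps).
\]
The right side of (\ref{final}) is then negative for small $\eps$, which is the
required contradiction.
\hfill$\Box$

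\end{document}
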